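# A Good Score Marks the Onset of Generation but Does not Deliver It

Claude

*Autonomous unpublished manuscript*

## Abstract

An early-stopped score-based generative model (SGM) with the empirical optimal score returns Gaussian blurrings of its training points. Blurring each of $N$ training points once already gives $N$ exact samples of the early-stopped target. We ask how many more any generator can produce. For densities bounded above and below on a known surface of dimension $d\ge3$, at noise level $\sigma$, we determine the answer up to constants, outside a polylogarithmic window around $N=\sigma^{-d}$. This is the sample size at which the score becomes learnable, and the answer jumps there. At a small fixed tolerance, the number of new samples independent of the blurred training set jumps from zero to $N\sigma^{2d/(d+2)}$. The number that can be added to an unlabelled pool jumps from $\sqrt N$ to $N\sigma^{2d/(d+4)}$. A random walk on the training set attains both rates. An SGM run with independent seeds is polynomially worse, whatever score it learns.

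## 1 Introduction

Score-based generative models [1, 2] learn the score of the noised data and sample by reversing the noise. Their convergence theory shows that an accurate score gives an accurate output distribution [3].

Li, Chen and Li [4] pointed out what this leaves open. With enough data, the exact minimizer of the empirical score-matching loss is accurate. Yet the SGM it drives is a kernel density estimator (KDE), whose outputs are training points plus Gaussian noise. They asked for a criterion that measures creativity along with imitation, and for an end-to-end analysis under that criterion.

We approach this by counting. Call a training point blurred at the early-stopping noise level $\sigma$ a *replica*. One replica per training point gives $N$ independent samples of the early-stopped target, with no learning at all. This suggests a question:

*How many samples can be generated from $N$ training points, beyond the $N$ replicas?*

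There are two natural counts. The *fresh* count requires the new samples to follow the target and to be independent of each other and of the replicas. The *pooled* count requires only that the enlarged collection look like an i.i.d. sample. For data of intrinsic dimension $d\ge3$, we find the following optimal orders.

| | $N\lesssim \sigma^{-d}/\log^{d/2}(1/\sigma)$ | $N\gtrsim\sigma^{-d}\log(1/\sigma)$ |
|---|---|---|
| Fresh count | $O(1)$, and $0$ at small tolerance | $N\sigma^{2d/(d+2)}$ |
| Pooled count | $\sqrt N$ | $N\sigma^{2d/(d+4)}$ |

Thus a polylogarithmic increase in the amount of data takes the fresh count from zero to about $N^{d/(d+2)}$.

### 1.1 A toy model argument

Cut the data space into cells of side $\sigma$, with unknown masses $\pi_v$. Blurred points from adjacent cells $v,w$ have overlapping laws. So, with constant probability, a replica says nothing about which of the two cells it came from. That unused bit is a coin with odds $\pi_v:\pi_w$.

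Such coins are enough to run a random walk on the cells whose stationary law is exactly $\pi$. Each step uses one training point, so $M$ walks can take $\tau\approx N/M$ steps each. A walk remembers its starting point only at resolution $\sigma\sqrt\tau$. The number of parameters that must be learned therefore falls from $\sigma^{-d}$ to $J=(\sigma\sqrt\tau)^{-d}$.

A model with $J$ learned parameters supports about $N/J$ fresh samples, or $N/\sqrt J$ pooled ones. Solving for $M$ gives the right column of the table. Below the threshold, the training set has holes that the walk cannot cross. We show that these holes obstruct every generator.

### 1.2 Contributions

Our main result, Theorem 2.2, establishes the table. Its constants do not depend on the ambient dimension.

- Theorem 3.1 gives an explicit generator, with finite-sample error bounds, that attains both rates above the threshold.
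- Theorems 4.1 and 4.2 give matching limits for all generators on both sides of the threshold.
- Theorem 4.3 shows that a trained model sampled with independent seeds yields only $O(N\sigma^{d/2})$ jointly valid samples in total. This is polynomially smaller than either optimal count.

**Notations.** Constants $c,C$, and those implicit in $\lesssim,\asymp,O(\cdot)$, depend only on $d$ and the constant $B$ below. A subscript $\varepsilon$ allows dependence on the tolerance. The letter $Z$ denotes a standard Gaussian of the appropriate dimension.

### 1.3 Literature review

**Memorization and sample complexity.** Memorization by the empirical optimal score is studied in [4, 5, 6], and the sample size at which it ends in [7, 8]. Kernel score estimators have integrated error $\sigma^{-d}/N$ up to logarithms in the full-dimensional case [9]. Criteria for novelty appear in [6, 10]. Bi et al. [11] find the price of novelty in a cell model. These novelty criteria concern the law of a single output, whereas we count outputs that are jointly valid.

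**Sample amplification.** The closest work is that of Axelrod et al. [12, 13], who introduced the pooled criterion without noise. On $k$ symbols the optimal surplus is $N/\sqrt k$. Their general method learns the distribution, samples from the estimate, and shuffles. In our setting it guarantees a surplus of $N\sigma^{d/2}$ above the threshold. We improve the exponent $d/2$ to the optimal $2d/(d+4)$, which is below $2$ in every dimension. We use their shuffling lemma, and their strategy of proving lower bounds by adding up many small decision problems.

**Noise and information.** Conversions between statistical models are studied in [14], and the splitting of data by added noise in [15]. For a flat cube, the bounds of [16] show that the $\chi^2$ contraction coefficient of blurring is $1-\Theta(\sigma^2)$. This suggests a surplus of $N\sigma^2$. By our theorem, that guess is too small above the threshold and, for $d\ge5$, too large just below it.

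**Ingredients of the walk.** Alternating noising and denoising is a known sampling method [17]. Fotakis, Kalavasis and Tzamos [18] use Markov chains to sample a distribution from pairwise conditional samples. We obtain such samples by Nummelin's splitting [19], and store them in stacks as in Wilson's algorithm [20].

## 2 Score-based Generative Models

### 2.1 The empirical optimal score

**Assumption 2.1.** Fix $d\ge3$ and $B>1$. The data are $\Phi(Y)$, where $\Phi:[0,1]^d\to\mathbb R^D$ is a known map with
$$B^{-1}|y-y'|\le|\Phi(y)-\Phi(y')|\le B|y-y'|.$$
The density $p$ of $Y$ is unknown and belongs to $\mathcal P=\{p:B^{-1}\le p\le B\}$.

No smoothness of $p$ is assumed. We identify the training points with their parameters $Y_1,\dots,Y_N$, which are i.i.d. from $p$.

Stop the Ornstein–Uhlenbeck noising process at time $\delta$ and rescale by $e^\delta$. This gives
$$X=\Phi(Y)+\sigma Z,\qquad \sigma^2=e^{2\delta}-1.$$
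Write $K(y,x)$ for the density of $X$ given $Y=y$. The early-stopped target is $q=pK$. With exact initialization, the SGM driven by the empirical optimal score has output law $\hat q=N^{-1}\sum_iK(Y_i,\cdot)$ [4].

The score becomes learnable at $N\asymp\sigma^{-d}$, in the following sense. Lemma A.1(c) gives
$$\mathbb E\,\mathrm{KL}(\hat q\|q)\le \mathbb E\,\chi^2(\hat q\|q)\lesssim \sigma^{-d}/N.$$
By de Bruijn's identity, this KL divergence is the squared score error integrated over $[\delta,\infty)$ under the sampler's marginals. Conversely, Appendix C.3 shows that every estimator has constant worst-case TV error when $N\le\sigma^{-d}$.

### 2.2 Counting new samples

Let $X_i\sim K(Y_i,\cdot)$ be independent replicas. Fix a tolerance $\varepsilon\in(0,1)$.

The **fresh count** $M_{\rm fresh}$ is the largest $M$ for which some randomized map from $(Y_i,X_i)_{i\le N}$ to $(W_1,\dots,W_M)$ satisfies
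$$\sup_{p\in\mathcal P}\mathrm{TV}\big(\mathrm{Law}(X_1,\dots,X_N,W_1,\dots,W_M),\,q^{\otimes(N+M)}\big)\le\varepsilon .$$

The **pooled count** $M_{\rm pool}$ is the largest $M$ for which some randomized map from $(Y_i)_{i\le N}$ to $N+M$ points has output law within TV distance $\varepsilon$ of $q^{\otimes(N+M)}$, for every $p\in\mathcal P$.

All laws include the randomness of the training set. We call the two worst-case TV distances the *fresh error* and the *pooled error*. Clearly $M_{\rm fresh}\le M_{\rm pool}$.

**Theorem 2.2 (The onset of generation).** *Under Assumption 2.1 there are $c_0,C_0,\varepsilon_0>0$, depending only on $d,B$, with the following property. Fix $\varepsilon\in(0,1)$, and let $1/\sigma$ and $N$ be sufficiently large in terms of $d,B,\varepsilon$.*

- *Case 1. If $N\le c_0\sigma^{-d}\log^{-d/2}(1/\sigma)$, then*
$$M_{\rm fresh}\lesssim_\varepsilon1,\qquad M_{\rm pool}\asymp_\varepsilon\sqrt N .$$
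*Moreover, $M_{\rm fresh}=0$ when $\varepsilon<\varepsilon_0$.*
- *Case 2. If $N\ge C_0\sigma^{-d}\log(1/\sigma)$, then*
$$M_{\rm fresh}\asymp_\varepsilon N\sigma^{2d/(d+2)},\qquad M_{\rm pool}\asymp_\varepsilon N\sigma^{2d/(d+4)} .$$

Section 3 shows that these counts can be reached. Section 4 shows that they cannot be exceeded.

## 3 A good generator: recycling the training set

Divide $[0,1]^d$ into $k=n^d$ equal cubic *cells*, where $n=\lceil1/\sigma\rceil$. A *patch* is one cell, or the union of two cells sharing a face. Each point lies in at most $2d+1$ patches. For a patch $A$, put
$$K_A(x)=\inf_{y\in A}K(y,x).$$
Call the first $\lfloor N/2\rfloor$ training points *starters* and the others *carriers*.

**The recycling generator.** Keep one stack for each patch. Independently for each carrier $i$, put $Y_i$ on at most one stack, choosing stack $A$ with probability
$$\frac{\mathbf 1\{Y_i\in A\}\,K_A(X_i)}{(2d+1)\,K(Y_i,X_i)}. \tag{1}$$
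These probabilities sum to at most one. Order each stack by index. Then produce each of $W_1,\dots,W_M$ as follows.

1. Begin at the cell of a uniformly chosen starter.
2. Repeat the following $\tau$ times. From the current cell $v$, choose one of the $2d$ directions uniformly. If there is no cell in that direction, stay. If there is a cell $w$, remove the top point of stack $v\cup w$ and move to the cell containing it.
3. Remove the top point of the stack of the current cell. Output it, blurred with new noise.

If a required stack is empty, finish with arbitrary outputs. For the pooled task, draw the replicas first and run the generator. Output the starters' replicas, followed by a uniform shuffle of the carriers' replicas and the $W_l$.

**Theorem 3.1 (Error of the recycling generator).** *There is $c_*>0$ such that the following holds for $\sigma\le1$ and positive integers $M,\tau$ with $\tau\le\sigma^{-2}$ and $M\tau\le c_*N$:*
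$$\text{fresh error}\ \lesssim\ \sqrt{\frac MN}\;(\sigma^2\tau)^{-d/4}+\sigma^{-d}e^{-cN\sigma^d},$$
$$\text{pooled error}\ \lesssim\ \frac MN\;(\sigma^2\tau)^{-d/4}+\sigma^{-d}e^{-cN\sigma^d}.$$

**Remark 3.2.**

(a) *Attaining Case 2.* Take $\tau=\lfloor c_*N/M\rfloor$. For $M=\lfloor sN\sigma^{2d/(d+2)}\rfloor$, the first term of the fresh error is $O(s^{(d+2)/4})$. For $M=\lfloor sN\sigma^{2d/(d+4)}\rfloor$, the first term of the pooled error is $O(s^{(d+4)/4})$. Choose $s$ small in terms of $\varepsilon$. For small $\sigma$ we have $1\le\tau\le\sigma^{-2}$, and the exponential term tends to zero if $C_0$ is large.

(b) *Attaining Case 1.* Shuffle the replicas with $M$ blurred points drawn from the uniform density. Their law has $\chi^2$ divergence at most $B$ from $q$. Lemma B.2 and Pinsker's inequality bound the pooled error by $M\sqrt{B/N}$. So below the threshold, padding with points that ignore the data is optimal up to a constant.

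(c) *A clean holdout set.* If the final blur is omitted, the same proof gives $M$ nearly i.i.d. samples of $p$ itself, nearly independent of all the replicas. Hence a clean holdout set of size $\asymp_\varepsilon N\sigma^{2d/(d+2)}$ can be extracted after a noisy copy of the entire data set has been published. Theorem 4.2 shows that this size is optimal.

*Sketch of proof.* Under (1), the points on stack $A$ are draws from $p(\cdot\mid A)$ that are independent of the replicas. The walk is therefore reversible for the true cell masses, and its transition probabilities decay as $t^{-d/2}$. At $t=\tau$, this decay bounds the dependence on the starters. Its summability for $d\ge3$ keeps the stacks from running out. Appendix B gives the full proof.

## 4 No better generator: barriers to creativity

Throughout this section, $\varepsilon\in(0,1)$ is fixed, and $1/\sigma$ and $N$ are sufficiently large.

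**Theorem 4.1 (Below the threshold).** *If $N\le c_0\sigma^{-d}\log^{-d/2}(1/\sigma)$, then $M_{\rm pool}\lesssim_\varepsilon\sqrt N$ and $M_{\rm fresh}\lesssim_\varepsilon1$. If also $\varepsilon<\varepsilon_0$, then $M_{\rm fresh}=0$.*

The obstruction comes from empty regions. An empty region is evidence of low density, and the evidence is stronger in a sample of size $N+M$ than in one of size $N$. Blurring does not weaken it when the region is much wider than $\sigma$. No outcome of the training set gives stronger evidence of low density than emptiness does, so a generator cannot make up the difference.

**Theorem 4.2 (Above the threshold).** *If $N\ge\sigma^{-d}$, then*
$$M_{\rm fresh}\lesssim_\varepsilon N\sigma^{2d/(d+2)},\qquad M_{\rm pool}\lesssim_\varepsilon N\sigma^{2d/(d+4)}.$$

Here we hide $h^{-d}$ random signs in the density at scale $h$. Blurring loses only a fraction $O(\sigma^2/h^2)$ of the information about each sign. Once $M/N$ exceeds this fraction, ideal outputs are more informative than the training set. The difference is detectable when there are enough signs.

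**Theorem 4.3 (No score suffices with independent seeds).** *Let $N\ge\sigma^{-d}$. Let $Q$ be any probability measure computed, possibly at random, from the training points and replicas. Given $Q$, let $W_1,\dots,W_m$ be i.i.d. from $Q$. If $m\ge C_\varepsilon N\sigma^{d/2}$, then*
$$\sup_{p\in\mathcal P}\mathrm{TV}\big(\mathrm{Law}(W_1,\dots,W_m),q^{\otimes m}\big)>\varepsilon .$$

This covers every architecture, training procedure and SDE or ODE sampler. In Case 2, the number of fresh samples produced by recycling exceeds this limit by a factor of order $\sigma^{-d(d-2)/(2d+4)}$. The three proofs are in Appendix C.

## 5 Discussion and Conclusion

Up to logarithms, the amount of data needed for a good score is also the amount needed for nontrivial generation. Once that amount is available, the number of possible new samples is much larger than the estimation error suggests. Reaching it requires coordinating the outputs, which no improvement of the score can replace.

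The result has several limits. We have not resolved the polylogarithmic window, dimensions $d\le2$, or an unknown surface $\Phi$. The dependence of the constants on $d$ is not optimized. Additional structure, such as smoothness of $p$, may move the threshold.

Freshness is measured against the training set at resolution $\sigma$. The recycling generator still outputs blurred training points, and we make no privacy claim against an observer who holds the clean records.

## Appendix A. Properties of Gaussian blurring

Let $\hat Y(x)$ be a measurable minimizer of $|x-\Phi(y)|$ over $y\in[0,1]^d$. We say that $x$ *decodes into* a set if $\hat Y(x)$ lies in it.

**Lemma A.1.** *For $\sigma\le1$:*

*(a) $\int K_A(x)\,dx\ge c$ for every patch $A$.*

*(b) $\mathbb P(|\hat Y(X)-y|\ge t\sigma\mid Y=y)\le Ce^{-ct^2}$ for all $y$ and $t>0$.*

*(c) $\mathbb E\,\chi^2(\hat q\|q)\lesssim\sigma^{-d}/N$ for every $p\in\mathcal P$.*

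*Proof.* Fix $y$, write $X=\Phi(y)+\sigma Z$, and set
$$G_s=\sup_{|y'-y|\le s\sigma}\frac{|\langle Z,\Phi(y')-\Phi(y)\rangle|}{\sigma}.$$
The Sudakov–Fernique comparison with $B\langle Z',y'-y\rangle/\sigma$, where $Z'$ is standard Gaussian in $\mathbb R^d$, gives $\mathbb EG_s\le2B\sqrt d\,s$. Also, $G_s$ is a $Bs$-Lipschitz function of $Z$.

Every patch has diameter at most $s_0\sigma$, where $s_0=2\sqrt d$. So for $y\in A$,
$$K_A(X)/K(y,X)\ge\exp(-G_{s_0}-B^2s_0^2/2). \tag{2}$$
Taking expectations and applying Jensen's inequality proves (a).

The minimizing property gives $|\Phi(\hat Y)-\Phi(y)|^2\le2\sigma\langle Z,\Phi(\hat Y)-\Phi(y)\rangle$. Thus $s\sigma\le|\hat Y-y|\le2s\sigma$ forces $G_{2s}\ge s^2/(2B^2)$. By Gaussian concentration, this has probability at most $Ce^{-cs^2}$. Summing over $s=2^it$ proves (b) for $t\ge1$, and the case $t<1$ is trivial.

For (c), let $A$ be the cell of $y$. Then $q\ge p(A)K_A\gtrsim\sigma^dK_A$. By (2) and Gaussian concentration,
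$$\mathbb E\,\chi^2(\hat q\|q)\le N^{-1}\,\mathbb E\big[K(Y,X)/q(X)\big]\lesssim\sigma^{-d}/N.\qquad\square$$

## Appendix B. Error of the recycling generator

*Proof of Theorem 3.1.* Fix $p\in\mathcal P$ and put $\pi_v=p(v)\asymp1/k$.

**Step 1: the stacks are independent of the replicas.** By (1), the joint density of a carrier $y$, its replica $x$, and the event that it goes to stack $A$ is
$$p(y)\mathbf 1_A(y)\cdot K_A(x)/(2d+1).$$
This factorizes. So, given all stack assignments and all replicas, the stacked points are independent, and those on stack $A$ have law $p(\cdot\mid A)$.

For the analysis, extend each stack at the bottom by infinitely many further independent draws from $p(\cdot\mid A)$. The conditional law of the extended stacks does not depend on the assignments or the replicas. Hence three objects are mutually independent: the extended stacks, the carriers' replicas, and the starters together with their replicas.

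In Steps 2 and 3 we run the generator with the extended stacks. It agrees with the actual generator unless an actual stack runs out.

**Step 2: the law of the new points.** Each removal reveals a new independent draw. Given the starters, the $M$ walks are therefore independent Markov chains with
$$P(v,w)=\frac{\pi_w}{2d(\pi_v+\pi_w)}\quad\text{for adjacent }v,w,$$
and with the remaining probability on $P(v,v)$. The chain is reversible for $\pi$.

Let $\hat\pi$ be the empirical distribution of the starters' cells. Given the starters, the $W_l$ are i.i.d. with law
$$Q=\sum_v(\hat\pi P^\tau)_v\;p(\cdot\mid v)K,$$
and they are independent of all replicas. Replacing $\hat\pi P^\tau$ by $\pi$ in this formula gives $q$. Since $\mathbb E\hat\pi P^\tau=\pi$, data processing and Lemma B.1 give
$$\mathbb E\chi^2(Q\|q)\le\mathbb E\chi^2(\hat\pi P^\tau\|\pi)
\le\frac1{\lfloor N/2\rfloor}\sum_{v,w}\frac{\pi_v}{\pi_w}P^\tau(v,w)^2
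\lesssim\frac{k\,\tau^{-d/2}}N. \tag{3}$$

**Step 3: the two errors.** Condition on the starters and their replicas. The carriers' replicas are i.i.d. from $q$. In the fresh task, these replicas and the $W_l$ have KL divergence at most $M\chi^2(Q\|q)$ from the product of copies of $q$. In the pooled task, Lemma B.2 bounds the divergence by $2M^2\chi^2(Q\|q)/N$.

The starters' replicas are themselves i.i.d. from $q$. Averaging and applying (3) and Pinsker's inequality gives the first term of each claimed bound.

**Step 4: no stack runs out.** By Lemma A.1(a), the size of each actual stack is binomial with mean $\gtrsim N/k$. There are at most $(d+1)k$ stacks. By Chernoff bounds, outside an event of probability $Cke^{-cN/k}$, every stack has at least $c_1N/k$ points and $\hat\pi\le2\pi$.

Condition on starters with $\hat\pi\le2\pi$. Then $\hat\pi P^t\le2\pi$ for all $t$. Fix a patch $A$, and let $U$ be the number of times $t\in\{0,\dots,\tau\}$ at which a given walk is in $A$. That walk removes at most $U$ points from stack $A$, and $\mathbb EU\lesssim\tau/k$.

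Since $d\ge3$, Lemma B.1 gives a constant $G$ with
$$\max_v\sum_{t=0}^\tau P^t(v,A)\le G.$$
Ordering the visit times and using the Markov property gives $\mathbb EU^j\le j!\,G^{j-1}\mathbb EU$. Consequently $\mathbb Ee^{U/(2G)}\le1+\mathbb EU/G$. For the $M$ independent walks,
$$\mathbb P\Big(\sum_{l\le M}U_l>\frac{c_1N}k\Big)\le\exp\Big(\frac{CM\tau}{k}-\frac{c_1N}{2Gk}\Big)\le e^{-cN/k},$$
provided $c_*$ is small. A union bound over patches, with $k\asymp\sigma^{-d}$, finishes the proof. $\square$

**Lemma B.1.** *$P^t(v,w)\lesssim(1+t)^{-d/2}$ for $0\le t\le n^2$.*

*Proof.* We use Nash's argument; see [21]. Take norms and inner products with respect to the weights $k\pi_v\asymp1$. The quadratic form of $P$ is
$$\langle f,Pf\rangle=\frac k{2d}\sum_{\{v,w\}\text{ adjacent}}\frac{(\pi_vf_v+\pi_wf_w)^2}{\pi_v+\pi_w}+\text{a nonnegative boundary term}.$$
Thus $0\preceq P\preceq I$. Also, $\mathcal E(f)=\langle f,(I-P)f\rangle\asymp\sum_{v\sim w}(f_v-f_w)^2$.

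For an integer $1\le s\le n$, partition the grid into boxes with side lengths between $s$ and $2s$. The Poincaré inequality on each box gives
$$\|f\|_2^2\le Cs^2\mathcal E(f)+Cs^{-d}\|f\|_1^2 .$$
Put $f_t=P^t\mathbf 1_v$ and $u_t=\|f_t\|_2^2$. Then $\|f_t\|_1\le B$ and $u_t-u_{t+1}\ge\mathcal E(f_t)$. After enlarging $C$,
$$u_{t+1}-Cs^{-d}\le\Big(1-\frac1{Cs^2}\Big)(u_t-Cs^{-d}).$$
Apply this for $s=1,2,4,\dots$, spending $O(s^2)$ steps at each scale. It follows that $u_t\lesssim(1+t)^{-d/2}$ for $t\le n^2$. Finally, apply Cauchy–Schwarz to
$$P^t(v,w)\asymp\langle P^{\lfloor t/2\rfloor}\mathbf 1_v,P^{\lceil t/2\rceil}\mathbf 1_w\rangle.\qquad\square$$

**Lemma B.2 (Shuffling [13]).** *Shuffle $M$ draws from $Q$ with $N'$ draws from $q$, all independent. The result has KL divergence at most $M^2\chi^2(Q\|q)/N'$ from $q^{\otimes(N'+M)}$.*

*Proof.* Write $\chi^2=\chi^2(Q\|q)$. The likelihood ratio has second moment $\mathbb E(1+\chi^2)^{|I\cap I'|}$, where $I,I'$ are independent uniform $M$-subsets of the $N'+M$ positions. By Hoeffding's comparison of hypergeometric and binomial laws, this is at most $(1+\chi^2M/(N'+M))^M$. The KL divergence is at most the logarithm of the second moment. $\square$

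## Appendix C. Barriers to creativity

### C.1 The hard targets

In each proof we draw a target $p_\theta\in\mathcal P$ at random, and write $q_\theta=p_\theta K$. We compare a statistic $R$, which may depend on $\theta$, under the generator and under *ideal* i.i.d. samples from $q_\theta$.

Write $O_1(s)$ for a random variable whose expected absolute value is at most $Cs$. Suppose that, for some number $r_0$,
$$R\le r_0+O_1(s)\ \text{ under the generator},\qquad R\ge r_0+cts-O_1(s)\ \text{ under the ideal law}. \tag{4}$$
Markov's inequality then shows that the generator's worst-case error is at least $1-C/t$. This exceeds $\varepsilon$ for a large constant $t$. Discarding outputs cannot increase the error, so it is enough to rule out one value of $M$.

Divide $[0,1]^d$ into $J=h^{-d}$ cubic *blocks* with centers $z_j$. The *core* of a block is the concentric cube of side $h/2$. Put $\zeta=\sigma/h$, which will always be below a small constant.

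Fix an odd Lipschitz function $b$, supported in $[-1/4,1/4]^d$, with $\int b^2=1$. Set $b_j(y)=b((y-z_j)/h)$ and
$$p_\theta=1+a\sum_j\theta_jb_j, \tag{5}$$
where the $\theta_j$ are independent uniform signs. There is a constant $a_0>0$ such that $a\le a_0$ implies $p_\theta\in\mathcal P$ and $|ab|\le1/2$.

Let $\mathcal G$ be generated by the training points, the replicas and the generator's randomness. The likelihood factorizes over blocks. So, given $\mathcal G$, the signs are independent with means $\tanh L_j$, where
$$L_j=\sum_{i\le N}\operatorname{artanh}(ab_j(Y_i)).$$
For any $\mathcal G$-measurable $H_j$, it follows that
$$\mathbb E\Big(\sum_jH_j(\theta_j-\tanh L_j)\Big)^2\le\mathbb E\sum_jH_j^2. \tag{6}$$

**Lemma C.1.** *There are functions $g_j$ with $|g_j|\le C$, each vanishing unless its argument decodes into block $j$, and numbers $\gamma_j=O(h^d\zeta)$, such that under every $p_\theta$,*
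$$\mathbb Eg_j(X)-\gamma_j=ah^d(\theta_j+O(\zeta^2)),\qquad \operatorname{Var}g_j(X)=h^d(1+O(\zeta^2+a^2)),$$
$$\mathbb E(g_j(X)-b_j(Y))^2\lesssim h^d\zeta^2 .$$
*The third and fourth central moments of $g_j(X)$ are $O(h^d(\zeta+a))$ and $O(h^d)$, respectively.*

*Proof.* A subscript $0$ refers to uniform $Y$. Put $f_j=b_j\circ\hat Y$. Summing Lemma A.1(b) over shells of blocks gives
$$\mathbb P_0\big(Y\notin\text{block }j,\ \hat Y\in\text{core }j\big)\lesssim h^d\sum_{i\ge1}i^{d-1}e^{-ci^2/\zeta^2}\lesssim h^d\zeta^2 . \tag{7}$$
When $Y$ is in block $j$, use $|f_j(X)-b_j(Y)|\lesssim|\hat Y-Y|/h$. Together with (7), this gives
$$\mathbb E_0|f_j(X)-b_j(Y)|^i\lesssim h^d\zeta^i,\qquad i=1,2 .$$

Let $g_j=\kappa_jf_j$ be the orthogonal projection of $b_j(Y)$ onto the span of $f_j(X)$ in $L^2(\mathbb P_0)$. Then $\kappa_j=1+O(\zeta)$, so the same two bounds hold for $g_j$. By Pythagoras,
$$\mathbb E_0g_jb_j=\mathbb E_0g_j^2=h^d(1-O(\zeta^2)).$$
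Since $\int b_j=\int b_j^3=0$, each of $\gamma_j:=\mathbb E_0g_j$, $\mathbb E_0g_j^3$ and $\mathbb E_0g_j^2b_j$ is $O(h^d\zeta)$. Finally, (7) gives
$$\mathbb E_\theta g_j^i=\mathbb E_0g_j^i+a\theta_j\mathbb E_0g_j^ib_j+O(ah^d\zeta^2),\qquad 1\le i\le4 .$$
These identities give the moment estimates. The bound on $g_j-b_j$ transfers to $p_\theta$ because $p_\theta\le B$. $\square$

For a list of $m$ points, define the *block statistics*
$$S_j=\sqrt{J/m}\,\sum_{l\le m}(g_j(x_l)-\gamma_j).$$
Write $T_j$ for the block statistics of the $N$ replicas.

**Lemma C.2.** *Let $a=\sqrt{J/N}\le a_0$, and condition on $\theta$. Let the $S_j$ be computed from $m\le2N$ ideal samples.*

*(a) If $\varphi$ has derivatives of orders one to four bounded by a constant, then*
$$\mathbb E\varphi(S_j)=\mathbb E\varphi\big(\sqrt{m/N}\,\theta_j+Z\big)+O(\zeta^2+J/m),\qquad \mathbb E\varphi(L_j)=\mathbb E\varphi(\theta_j+Z)+O(a^2).$$

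*(b) $\mathbb EL_j^2\lesssim1$ and $\mathbb E|L_j-T_j|\lesssim\zeta+a^2$.*

*(c) A function that is $O(1)$-Lipschitz in each $L_j$ has variance $O(J)$. The same holds for a function of the block statistics of one or two independent ideal lists.*

*Proof.* By Lemma C.1, $S_j$ has mean $\sqrt{m/N}(\theta_j+O(\zeta^2))$ and variance $1+O(\zeta^2+a^2)$. The third central moments of its summands add up to $O(\sqrt{J/m}\,(\zeta+a))$, and the fourth to $O(J/m)$.

Replace the summands one at a time by Gaussians with the same mean and variance. Taylor expansion to third order bounds the total error by a constant times these two sums. Since $a^2\le2J/m$, this proves the first part of (a).

By the oddness of $b$ and the identity $Na^2h^d=1$, the variable $L_j$ has mean $\theta_j+O(a^2)$ and variance $1+O(a^2)$. Its third and fourth moment sums are $O(a^2)$. The same replacement argument proves the second part of (a).

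The difference $L_j-T_j$ is a sum of i.i.d. terms. Its mean is $O(\zeta^2+a^2)$, and by Lemma C.1 its variance is $O(\zeta^2+a^4)$. This proves (b).

Changing one point changes at most two of the $S_j$, each by $O(\sqrt{J/m})$. Likewise it changes at most two of the $L_j$, each by $O(a)$. The Efron–Stein inequality gives (c). $\square$

### C.2 Proof of Theorem 4.2

Use (5) with $a=\sqrt{J/N}$. Define
$$V(r)=\mathbb E\tanh^2(r+\sqrt rZ)=\mathbb E\tanh(r+\sqrt rZ).$$
This is one minus the minimum mean-square error for a uniform sign at signal-to-noise ratio $r$. Its derivative is $\mathbb E[(1-\tanh^2(r+\sqrt rZ))^2]$ [22], which is bounded below on $[1,2]$.

**The pooled count.** Take $h=1/\lceil\sigma^{-4/(d+4)}\rceil$. Then $J\asymp\sigma^{-4d/(d+4)}$ and $\zeta^2\asymp J^{-1/2}$. Since $N\ge\sigma^{-d}\gtrsim J^{3/2}$, we also have $a^2\lesssim J^{-1/2}$.

Let $M=\lceil tN/\sqrt J\rceil$ and $r=1+M/N$. For small $\sigma$, we have $r\le2$. Compute $S_j$ from all $N+M$ outputs, and set
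$$H_j=\tanh(\sqrt r\,S_j),\qquad R=\sum_j(2\theta_jH_j-H_j^2).$$
Under any generator, (6) and Lemma C.2 give
$$R=\sum_j(2H_j\tanh L_j-H_j^2)+O_1(\sqrt J)\le\sum_j\tanh^2L_j+O_1(\sqrt J)=JV(1)+O_1(\sqrt J).$$
Under the ideal law, Lemma C.2 gives
$$R=JV(r)+O_1(\sqrt J)\ge JV(1)+ct\sqrt J-O_1(\sqrt J).$$
By (4), $M_{\rm pool}\lesssim_\varepsilon N/\sqrt J\asymp N\sigma^{2d/(d+4)}$.

**The fresh count.** Take $h=1/\lceil\sigma^{-2/(d+2)}\rceil$. Then $J\asymp\sigma^{-2d/(d+2)}$ and $\zeta\asymp J^{-1/2}$. Let $M=\lceil t^2N/J\rceil$ with $t\ge1$, so that $M\le N$ for small $\sigma$. Because $d\ge3$, we have $N\ge\sigma^{-d}\gtrsim J^{5/2}$. Hence $a^2\le J/M\lesssim J^{-1/2}$.

Compute $S_j$ from $W_1,\dots,W_M$, and set
$$R=\sum_j\tanh(S_j)\,(\theta_j-\tanh T_j).$$
Under any generator, (6) and Lemma C.2(b) give
$$\mathbb E|R|\le\sqrt J+\sum_j\mathbb E|L_j-T_j|\lesssim\sqrt J .$$
Under the ideal law, $S_j$ and $T_j$ are independent given $\theta$. Lemma C.2(a) gives
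$$\theta_j\,\mathbb E[\tanh S_j\mid\theta]\ge(ct-C)J^{-1/2},$$
$$\theta_j\,\mathbb E[\theta_j-\tanh T_j\mid\theta]=1-V(1)+o(1)\ge c .$$
With Lemma C.2(c), this yields $R\ge ct\sqrt J-O_1(\sqrt J)$. By (4), $M_{\rm fresh}\lesssim_\varepsilon N/J\asymp N\sigma^{2d/(d+2)}$. $\square$

### C.3 Proof of Theorem 4.3

Use (5) with $h=1/\lfloor\zeta_1/\sigma\rfloor$ and $a=\sqrt{J/N}$, where $\zeta_1$ is a small constant. Then $J\asymp\sigma^{-d}$, $\zeta\le\zeta_1$ and $a\le\zeta_1^{d/2}\le a_0$.

Let $\hat\theta_j\in\{\pm1\}$ be the sign of $\int g_j\,dQ-\gamma_j$. By (6) and Lemma C.2(b,c),
$$\#\{j:\hat\theta_j\ne\theta_j\}\ge\tfrac12\sum_j(1-|\tanh L_j|)-O_1(\sqrt J)\ge cJ-O_1(\sqrt J).$$
For each wrong sign, Lemma C.1 gives $|\int g_j\,d(Q-q_\theta)|\ge ah^d/2$.

Map a point $x$ to the index $j$ of its decoded block, together with a random sign of mean $g_j(x)/\max_i\|g_i\|_\infty$. The images of $Q$ and $q_\theta$ are distributions on $2J$ symbols. With probability $1-o(1)$, their TV distance is at least $ca$. Taking $N=\lceil\sigma^{-d}\rceil$ proves the estimation lower bound quoted in Section 2.1, which then also holds for smaller $N$.

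Equality to a known distribution on $2J$ symbols can be tested against TV distance at least $ca$ using $O(\sqrt J/a^2)$ samples, with error probabilities at most $1/3$ [23]. Repeating a constant number of times makes both error probabilities at most $(1-\varepsilon)/4$. The resulting test distinguishes the generator from the ideal law with advantage greater than $\varepsilon$. It uses $O_\varepsilon(N/\sqrt J)=O_\varepsilon(N\sigma^{d/2})$ samples. $\square$

### C.4 Proof of Theorem 4.1

Take $h=1/\lceil(2N)^{1/d}\rceil$, so that $2N\le J\lesssim N$. The hypothesis gives $h/\sigma\gtrsim c_0^{-1/d}\sqrt{\log(1/\sigma)}$. Thus $\zeta\to0$. For small $c_0$, Lemma A.1(b) gives
$$\sup_y\mathbb P(|\hat Y-y|\ge h/4\mid Y=y)\le\sigma^{2d}\le N^{-2}. \tag{8}$$
In particular, for every $p\in\mathcal P$, a draw from $q$ decodes into any given block with probability $O(1/N)$.

**The fresh count.** Use (5) with $a=a_0$. Call a block *empty* if no replica decodes into it. At least $J/2$ blocks are empty. By (8), outside an event of probability $1/N$, no training point lies in the core of an empty block. In that case $L_j=0$ for every empty block. Set
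$$R=\sum_{j\text{ empty}}\theta_j\sum_{l\le M}g_j(W_l).$$
Let $E$ be the event that $R\ge aM/8$ and that the $W_l$ decode into distinct blocks.

Under the ideal law, condition on $\theta$ and the replicas. Then $R$ is a sum of $M$ bounded i.i.d. terms. By Lemma C.1, each has mean at least $\frac J2h^d(a-O(\zeta))\ge a/4$. Hence $\mathbb P(E)\ge1-C/M-CM^2/N$.

Under a generator, apply (6) with the coefficients of $R$ restricted to the $\mathcal G$-measurable event that the decoded blocks are distinct and $L_j=0$ for all empty $j$. On that event the squared coefficients sum to at most $CM$. Hence $\mathbb P(E)\le C/M+1/N$. For large $N$, this rules out a large constant $M$.

When $M=1$, the statistic $R$ is bounded. Its mean is at least $a/4$ under the ideal law and is $O(1/N)$ under the generator. So the error is at least a constant $\varepsilon_0$.

**The pooled count.** Here we use one-sided perturbations. Let the $\theta_j$ be independent and uniform on $\{0,1\}$, and let $\alpha=\min(1,B-1)$. Set
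$$\lambda_\theta=1+\alpha\sum_j\theta_j\mathbf 1_{\text{core }j},\qquad \Lambda_\theta=\int\lambda_\theta,\qquad p_\theta=\lambda_\theta/\Lambda_\theta\in\mathcal P .$$
Write $\omega=\alpha2^{-d}/J$ for the extra mass of one core, and $\bar\Lambda=\mathbb E\Lambda_\theta$. Then $\operatorname{Var}\Lambda_\theta\lesssim1/N$.

Let $M=\lceil t\sqrt N\rceil\le N$ and $m=N+M$. Define
$$\Delta=(N+M/2)\,\omega/\bar\Lambda,\qquad \Delta'=m\,\omega/\bar\Lambda .$$
Both are of order one, and $\Delta'-\Delta\asymp M/N$. The statistic is
$$R=\sum_j\mathbf 1\{\text{no output decodes into block }j\}\,\big(1-\theta_j-e^\Delta\theta_j\big).$$

*Under a generator.* Let $\Pi$ be a Poisson process with intensity $(N+M/2)\lambda_\theta/\bar\Lambda$. Its size has mean $N+M/2$ and variance $O(N)$, so $\mathbb P(|\Pi|<N)\lesssim t^{-2}$. When $|\Pi|\ge N$, give the generator $N$ randomly chosen points of $\Pi$ in random order. These are i.i.d. from $p_\theta$. Otherwise use fixed outputs. This changes the joint law of $\theta$ and the outputs by $O(t^{-2})$ in TV.

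Given $\Pi$ and the outputs, the $\theta_j$ are independent, and
$$\frac{\mathbb P(\theta_j=0\mid\Pi)}{\mathbb P(\theta_j=1\mid\Pi)}=e^\Delta(1+\alpha)^{-\Pi(\text{core }j)}\le e^\Delta .$$
So the terms of $R$ are conditionally independent and bounded, with nonpositive conditional means. Therefore $R\le O_1(\sqrt N)$.

*Under the ideal law.* Let $w_j\lesssim1/N$ be the probability that a blurred uniform point decodes into block $j$. By (8), the corresponding probability under $q_\theta$ is $(w_j+\omega\theta_j+O(N^{-2}))/\Lambda_\theta$. Hence block $j$ receives none of the $m$ points with probability
$$e^{-mw_j/\bar\Lambda-\Delta'\theta_j}+O\big(|\Lambda_\theta-\bar\Lambda|+1/N\big).$$
Changing one point changes $R$ by $O(1)$, so $\operatorname{Var}(R\mid\theta)\lesssim N$. It follows that
$$R=\sum_je^{-mw_j/\bar\Lambda}\big(1-\theta_j-e^{\Delta-\Delta'}\theta_j\big)+O_1(\sqrt N).$$
The terms of this sum are independent and bounded. Their means are
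$$\tfrac12e^{-mw_j/\bar\Lambda}(1-e^{\Delta-\Delta'})\gtrsim M/N.$$
Thus $R\ge ct\sqrt N-O_1(\sqrt N)$. By (4), the error exceeds $\varepsilon$ for a large constant $t$. This proves $M_{\rm pool}\lesssim_\varepsilon\sqrt N$. $\square$
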